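# Inference for a Functional Parameter under the Central Limit Theorem Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard methods of inference for time series assume more than asymptotic normality of the estimator. Self-normalization needs a sequential central limit theorem, and resampling is justified by conditions such as mixing. We determine what can be done when it is known only that the series is stationary and ergodic and that an estimator of a Banach space valued parameter satisfies the ordinary central limit theorem.

Valid confidence bands of width $O_p(n^{-1/2})$ still exist, but they must be wider than the oracle band, even for some finitely dependent series. For bands built from subsample estimates of a general estimator, we find the exact inflation factor. It is the same in every separable Banach space, is about $23.4$ at the 5% level, and is asymptotic to $1/\gamma$ as the level $\gamma$ tends to zero. For sample means the factor is $\gamma^{-1/2+o(1)}$, and a corresponding bound holds for the local power of every test. Moreover, no estimator of the long run variance is consistent for all ergodic sequences that satisfy the central limit theorem. The main tool is a stationary sequence whose partial sums are all exactly normal, but which with positive probability is Gaussian white noise of much smaller variance.

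## 1 Introduction

Inference on a feature of a time series usually starts from a central limit theorem (CLT) for an estimator. The limiting covariance depends on the unknown serial dependence, and the usual ways of dealing with it need a second assumption. Subsampling uses strong mixing (Politis and Romano, 1994) or another bound on the dependence between blocks (Bai, Taqqu and Zhang, 2016). Self-normalization (SN), developed by Kiefer, Vogelsang and Bunzel (2000), Lobato (2001) and Shao (2010), uses a sequential CLT, that is, joint convergence of the recursive estimates to a Brownian motion.

Zhang and Shao (2026) extended SN to functional parameters by sample splitting (SS-SN). Related methods appear in Ghoshal and Shao (2026) and Bastian (2026). For functional parameters the second assumption is a real obstacle. In two of the examples of Zhang and Shao, the generalized and the copula spectral distribution functions, only the ordinary CLT was available to them. They conjecture, with reference to Volgushev and Shao (2014), that the sequential version can be obtained from it under further conditions.

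This raises a more basic question. Is the ordinary CLT by itself enough for inference, by any method, and what is lost by assuming nothing more?

Existing negative results do not answer it. Pötscher (2002) studies performance uniformly over a class of processes. Müller (2007) shows that consistent long run variance estimators are fragile under contaminations that change with the sample size. We ask only for pointwise validity, so a counterexample must be one stationary process that is asymptotically normal along all sample sizes. The CLT is known not to imply the sequential CLT (Giraudo and Volný, 2014), but that example is $\beta$-mixing, so subsampling works for it.

In this article we answer the question as follows.

(a) For a general estimator, the CLT alone yields valid root-$n$ confidence bands. We compute the smallest possible ratio of their width to the oracle width, at every level and in every separable Banach space.

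(b) For sample means, a positive definiteness constraint lowers the ratio from order $\gamma^{-1}$ to $\gamma^{-1/2+o(1)}$, and this exponent is sharp. Since Student's quantile with $\nu$ degrees of freedom has order $\gamma^{-1/\nu}$, the CLT alone is worth one degree of freedom in general and two for a mean.

(c) Even for the mean of a real series, the CLT does not make the long run variance consistently estimable. Self-normalization does not escape the problem, because our power bound applies to all tests.

Section 2.1 treats general estimators and Section 2.2 treats linear ones. Section 2.3 gives the probabilistic result behind the lower bounds for means, and Section 3 concludes. The proofs are in the supplement.

We write $g$ for a standard normal variable, $\phi$ for its density and $\Psi(x)=P(|g|\le x)$, and define $z_\gamma$ by $\Psi(z_\gamma)=1-\gamma$. For a sequence $X$, put $S_n(X)=X_1+\dots+X_n$. A *block factor* is a sequence $X_t=f(\epsilon_{t-m},\dots,\epsilon_t)$ with $\epsilon_t$ i.i.d. The quadratic Wasserstein distance is $W_2$. The constants $c,C>0$ may change from line to line.

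## 2 Inference under the central limit theorem alone

Let $E\ne\{0\}$ be a separable Banach space, such as $\mathbb R$, $L^2(\Omega)$ or $C[0,\pi]$. A *model* consists of a strictly stationary ergodic sequence $\{X_t\}$, a parameter $F\in E$, and $E$-valued estimators $F_{a:b}=\hat F_{b-a+1}(X_a,\dots,X_b)$.

**Assumption 1 (CLT).** $\sqrt n(F_{1:n}-F)$ converges in distribution to a centered Gaussian element $G$ of $E$ that is not identically zero.

Let $\mathcal C$ be the class of models satisfying Assumption 1. Let $\mathcal C_{\rm lin}$ be the subclass in which $X_t\in E$ and $F_{a:b}$ is the average of $X_a,\dots,X_b$.

A *radius* $R_n$ is a measurable function of $\{F_{a:b}:1\le a\le b\le n\}$. These are the quantities used by SN and by subsampling. In $\mathcal C_{\rm lin}$ they determine the whole sample, so there $R_n$ is unrestricted. A radius is *valid* at level $\gamma$ on a class if every model in the class satisfies
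$$\limsup_{n\to\infty}P\big(\sqrt n\|F_{1:n}-F\|>R_n\big)\le\gamma .$$

The oracle radius $q_\gamma$ is defined by $P(\|G\|>q_\gamma)=\gamma$. A radius has *inflation at most $\theta$* if $P(R_n>\theta q_\gamma)\to0$ in every strongly mixing model of the class. The *price* $\theta_\gamma(\mathcal C)$ is the infimum of those $\theta$ for which a valid radius with inflation at most $\theta$ exists, and $\theta_\gamma(\mathcal C_{\rm lin})$ is defined likewise. If validity were required only under strong mixing, subsampling would need no inflation.

### 2.1 General estimators

Let $L_{n,b}$ be the empirical law of $\sqrt b(F_{a:a+b-1}-F_{1:n})$, $1\le a\le n-b+1$. We average over $b$ with the logarithmic weights of the almost sure CLT (Lacey and Philipp, 1990):
$$L_n=\frac1{H_n}\sum_{b\le\sqrt n}\frac{L_{n,b}}b,\qquad H_n=\sum_{b\le\sqrt n}\frac1b .$$
Let $Q_n$ be the $(1-\gamma)$-quantile of the norm under $L_n$. Let $\Gamma_n$ be the event that $Q_n>0$ and the image of $L_n$ under $x\mapsto x/Q_n$ is within Prokhorov distance $\varepsilon$ of the set of centered Gaussian laws. Put
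$$R_n=\theta Q_n\ \text{ on }\Gamma_n,\qquad R_n=Q_n/\varepsilon\ \text{ otherwise}.\tag{1}$$
Finally, let $\kappa_\gamma>z_\gamma$ be the unique solution of
$$\mathbb E\big[\max(1,\kappa/|g|);\ |g|>z_\gamma\big]=1 .\tag{2}$$

**Theorem 1.** *For every $E$ and every $\gamma\in(0,1)$,*
$$\theta_\gamma(\mathcal C)=\kappa_\gamma/z_\gamma .$$
*More precisely:*

*(i) If $\theta>\kappa_\gamma/z_\gamma$, there is $\varepsilon>0$, depending only on $\theta$ and $\gamma$, such that the radius (1) is valid on $\mathcal C$. It converges in probability to $\theta q_\gamma$ in every strongly mixing model of $\mathcal C$.*

*(ii) If $\theta<\kappa_\gamma/z_\gamma$, no radius that is valid on $\mathcal C$ has inflation at most $\theta$.*

The price is approximately $12.2$, $23.4$ and $111$ at the levels 10%, 5% and 1%. It is asymptotic to $1/\gamma$ as $\gamma\to0$.

**Remark 1.** The estimators used to prove (ii) are constructed for the purpose. Theorem 1 therefore describes methods that are meant to work for any asymptotically normal estimator. The next result shows that a large loss remains for the ordinary sample mean.

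### 2.2 Linear estimators

Let $\mathcal C_0$ be the class of centered real sequences $X_t=f(\epsilon_t,\epsilon_{t-1},\dots)$, with $\epsilon_t$ i.i.d., such that
$$n^{-1}\operatorname{Var}S_n(X)\to\sigma^2\in(0,\infty),\qquad n^{-1/2}S_n(X)\xrightarrow{\mathcal D}N(0,\sigma^2).$$
These sequences are ergodic, and multiplication by a unit vector embeds $\mathcal C_0$ in $\mathcal C_{\rm lin}$. A *test* is a sequence of measurable maps $\psi_n:\mathbb R^n\to[0,1]$. We write $\psi_n(X)$ for $\psi_n(X_1,\dots,X_n)$.

**Theorem 2.** *For every $E$,*
$$\theta_\gamma(\mathcal C_{\rm lin})=\gamma^{-1/2+o(1)}\qquad\text{as }\gamma\to0 .$$
*Moreover:*

*(i) For $\gamma\le1/6$, the radius $\{1+16\sqrt{\gamma^{-1}\log(2/\gamma)}\}\,Q_n$ is valid on $\mathcal C_{\rm lin}$.*

*(ii) For each $\beta>2$ there is $C_\beta<\infty$ with the following property. Suppose that $\limsup_n\mathbb E\psi_n(X)\le\gamma$ for all $X\in\mathcal C_0$. Then for every $K\ge2$ there are a block factor $X\in\mathcal C_0$ and $\delta\in[K,2K]$ such that*
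$$\liminf_{n\to\infty}\mathbb E\,\psi_n\big(X+\delta\sigma/\sqrt n\big)\le C_\beta\,\gamma K^\beta .$$

*(iii) For every $\gamma\in(0,1)$ there is $\theta>1$ such that no radius valid on $\mathcal C_0$ satisfies $P(R_n>\theta z_\gamma\sigma)\to0$ for all block factors in $\mathcal C_0$.*

**Corollary 1.** *(i) No estimator $\hat\sigma_n(X_1,\dots,X_n)$ converges in probability to $\sigma$ for every $X\in\mathcal C_0$.*

*(ii) Fix the splitting ratio. For all sufficiently small $\gamma$, there is $X\in\mathcal C_0$ for which the level-$\gamma$ SS-SN test of zero mean has $\limsup_n\mathbb E\psi_n(X)>\gamma$.*

**Remark 2.** Part (i) of the corollary covers every kernel, batch means or bootstrap estimator, with any data-driven bandwidth. Part (ii) does not contradict the conjecture of Zhang and Shao (2026), which allows further conditions. It shows that some further condition is necessary, and Theorem 2(ii) shows that no test of comparable power avoids this need.

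### 2.3 Sequences with exactly normal sums

Call a law $\nu$ on $\mathbb R$ *attainable* if some strictly stationary sequence $Y$, not necessarily ergodic, has $S_n(Y)/\sqrt n\sim\nu$ for every $n$. Let $\mathcal K$ be the set of nonnegative multiples of attainable laws. For a finite signed measure $\mu$ on $(0,\infty)$, write $N_\mu=\int N(0,s^2)\,\mu(ds)$. A positive measure $\mu$ on $(0,1]$ is *removable* if
$$N(0,1)-N_\mu\in\mathcal K .$$

A removable $\mu$ yields a sequence $Y$ together with a label $\mathsf S\in(0,1]\cup\{\infty\}$. The label has law $\mu$ on $(0,1]$. Given $\mathsf S=s<\infty$, the sequence is i.i.d. $N(0,s^2)$. Given $\mathsf S=\infty$, it is a stationary sequence attaining the normalization of $N(0,1)-N_\mu$. Unconditionally, $S_n(Y)\sim N(0,n)$ for all $n$.

**Theorem 3.** *Let $\beta>0$. There are $c,s_0>0$ such that $c\,s^{\beta-1}1(s<s_0)\,ds$ is removable if and only if $\beta>2$. Every removable $\mu$ satisfies $\int s^{-2}\mu(ds)\le1$.*

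Thus a series with exactly standard normal normalized sums can be white noise of standard deviation at most $s$ with probability nearly of order $s^2$, and no more. This is the source of the exponent in Theorem 2.

**Remark 3.** Non-Brownian processes with Brownian marginals were constructed by Föllmer, Wu and Yor (2000), Oleszkiewicz (2008) and Beiglböck et al. (2021), among others. Marginals of self-similar processes with stationary increments were studied by O'Brien and Vervaat (1983). Here we need stationary increments together with a Brownian component of the wrong variance. To pass to a single ergodic process we defeat a given procedure along a sparse sequence of sample sizes, a strategy familiar from impossibility results such as Adams and Nobel (1998). The added difficulty is to preserve normality at all intermediate sample sizes.

## 3 Summary and conclusion

The ordinary CLT suffices for root-$n$ inference on a functional parameter, but not for inference of the usual precision. We have found the exact loss for general estimators and its exponent for linear ones. The exact value of $\theta_\gamma(\mathcal C_{\rm lin})$ at a fixed level remains open. Our lower bound exceeds one at every level, but its constants are not explicit.

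## References

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* 26.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Bai, S., Taqqu, M. S. and Zhang, T. (2016). A unified approach to self-normalized block sampling. *Stochastic Process. Appl.* 126.

Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.

Beiglböck, M., Lowther, G., Pammer, G. and Schachermayer, W. (2021). Faking Brownian motion with continuous Markov martingales. arXiv:2109.12927.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Föllmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

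Giraudo, D. and Volný, D. (2014). A strictly stationary β-mixing process satisfying the central limit theorem but not the weak invariance principle. *Stochastic Process. Appl.* 124.

Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica* 68.

Lacey, M. T. and Philipp, W. (1990). A note on the almost sure central limit theorem. *Statist. Probab. Lett.* 9.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. *J. Amer. Statist. Assoc.* 96.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* 141.

O'Brien, G. L. and Vervaat, W. (1983). Marginal distributions of self-similar processes with stationary increments. *Z. Wahrsch. Verw. Gebiete* 64.

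Oleszkiewicz, K. (2008). On fake Brownian motions. *Statist. Probab. Lett.* 78.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *J. R. Stat. Soc. B* 72.

Volgushev, S. and Shao, X. (2014). A general approach to the joint asymptotic analysis of statistics from sub-samples. *Electron. J. Stat.* 8.

Zhang, Y. and Shao, X. (2026). Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.

---

# Supplement

Appendix A collects the tools. Appendix B proves the main results in the order in which they were stated. The proof of Theorem 2 uses Theorem 3, whose proof relies only on Appendix A.

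## A Preliminary results

### A.1 Gaussian inequalities

Let $\sigma_G^2=\sup\operatorname{Var}\ell(G)$, the supremum being over the unit ball of $E^*$. We use the following published results. For (G2) and (G3), see Ledoux and Talagrand (1991) and Bogachev (1998).

**(G1)** (S-inequality; Latała and Oleszkiewicz, 1999.) $P(\|G\|\le xq_\gamma)\le\Psi(xz_\gamma)$ for $x\le1$, and the reverse inequality holds for $x\ge1$.

**(G2)** (Sudakov.) If $\|\ell_i\|\le1$ and $\ell_1(G),\dots,\ell_N(G)$ are $\delta$-separated in $L^2$, then $\delta\sqrt{\log N}\le C\,\mathbb E\|G\|$.

**(G3)** $\operatorname{Var}\|x+G\|\le\sigma_G^2$ for $x\in E$. If $m$ is the median of $\|G\|$, then $P\{\pm(\|G\|-m)\ge t\sigma_G\}\le\frac12e^{-t^2/2}$ for $t>0$.

**(G4)** (Anderson, 1955.) If $\Sigma\ge\Sigma'$, then $N(0,\Sigma)$ gives no more mass to a symmetric convex set than $N(0,\Sigma')$ does.

### A.2 Limit points of the subsampling law

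Define $L^\circ_{n,b}$ and $L_n^\circ$ like $L_{n,b}$ and $L_n$, with $F$ in place of $F_{1:n}$. Corresponding atoms differ by at most $n^{1/4}\|F_{1:n}-F\|=o_p(1)$. By stationarity and Assumption 1, $\mathbb EL_n^\circ$ converges weakly to the law of $G$.

Hence $(\sqrt n(F_{1:n}-F),L_n,Q_n,1_{\Gamma_n})$ is tight. Every subsequential limit $(G,L,Q,1_\Gamma)$ satisfies
$$\mathbb EL=\mathrm{law}(G),\qquad L(\|\cdot\|\le Q)\ge1-\gamma,\qquad L(\|\cdot\|\ge Q)\ge\gamma .$$
Markov's inequality gives
$$P(Q\le x)\le\frac{P(\|G\|\le x)}{1-\gamma},\qquad P(Q\ge x)\le\frac{P(\|G\|\ge x)}\gamma .\tag{A-1}$$
In particular $Q>0$ almost surely. On $\Gamma$, the image of $L$ under $x\mapsto x/Q$ is within distance $\varepsilon$ of the set of centered Gaussian laws. The dependence between $G$ and $L$ is unknown.

Under strong mixing with coefficients $\alpha(k)$, every bounded $f$ satisfies $\operatorname{Var}L^\circ_{n,b}(f)\le C\{b+\sum_{k\le n}\alpha(k)\}/n$ for $b\le\sqrt n$. Then $L_n\to\mathrm{law}(G)$ and $Q_n\to q_\gamma$ in probability, and $P(\Gamma_n)\to1$. This is the argument of Politis and Romano (1994).

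**Lemma 1.** *Let $\mathsf k(y)=\int_0^1(1-r)\cos(y\sqrt r)\,dr$. If the $F_{a:b}$ are sample means, then $L_n^\circ(\mathsf k\circ\ell)\ge-C/H_n$ for all $\ell\in E^*$ and all samples.*

*Proof.* Put $s_a=\ell\{\sum_{t=1}^a(X_t-F)\}$. For real $T\in[1,\sqrt n]$, the function $(1-|\cdot|/T)_+$ is positive definite. Therefore
$$0\le\frac1{2nT}\sum_{a,a'=0}^n\Big(1-\frac{|a-a'|}T\Big)_+e^{i(s_a-s_{a'})/\sqrt T}
=\frac1T\sum_{1\le b<T}\Big(1-\frac bT\Big)L^\circ_{n,b}\big\{\cos(\ell\sqrt{b/T})\big\}+O(1/T).$$
Integrate against $dT/(TH_n)$. The substitution $r=b/T$ gives
$$\int_b^{\sqrt n}\Big(1-\frac bT\Big)\cos(y\sqrt{b/T})\,\frac{dT}{T^2}=\frac{\mathsf k(y)}b+O(n^{-1/2}),$$
and summing over $b\le\sqrt n$ proves the lemma. ∎

### A.3 Renewal and splicing

**Renewal.** Let $V$ be a stationary sequence, possibly vector valued. Take i.i.d. copies $V^{[u]}$, $u\in\mathbb Z$, and mark each integer independently with probability $1/T$. Let $u(t)$ be the last mark in $[t-T^2,t]$, and $u(t)=t$ if there is none. Then
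$$\tilde V_t=V^{[u(t)]}_{t-u(t)}$$
is a block factor with the same marginal law as $V$. On any fixed finite window, its law tends to that of $V$ in total variation as $T\to\infty$.

For real $V$, define
$$\Delta(V)=\sup_{h\ge1}W_2\big(S_h(V)/\sqrt h,\ N(0,1)\big).$$
If $\Delta(V)<\infty$, then $V$ is centered. Given the marks, $S_h(\tilde V)$ is a sum of independent block sums of $V$. Coupling each of them with a normal variable produces independent centered errors, so $\Delta(\tilde V)\le\Delta(V)$.

**Splicing.** Put $\|X\|_*=\sup_h\|S_h(X)\|_2/\sqrt h$ and $(M_lX)_t=l^{-1}\sum_{i=1}^lX_{t-i}$. Let $\mathbf Y=(Y^1,\dots,Y^d)$ be jointly stationary. Let $c_0,\dots,c_J\in\mathbb R^d$ satisfy $|c_j-c_{j-1}|\le\eta$, and let the positive integers $l_j$ satisfy $l_{j+1}\ge4l_j$. The *splice* of $\mathbf Y$ is
$$V=c_0\cdot\mathbf Y+\sum_{j=1}^J(c_j-c_{j-1})\cdot M_{l_j}\mathbf Y .$$
We have $\|S_h(M_lX)-S_h(X)\|_2\le2\sqrt l\,\|X\|_*$ and $\|S_h(M_lX)\|_2\le h\|X\|_*/\sqrt l$. Use the first bound when $l_j\le h$ and the second otherwise, and sum the geometric series. With $j(h)=\#\{j:l_j\le h\}$, this gives
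$$\big\|S_h(V)-c_{j(h)}\cdot S_h(\mathbf Y)\big\|_2\le6\eta\sqrt h\sum_i\|Y^i\|_*\qquad(h\ge1).\tag{A-2}$$

## B Proofs of main results

### B.1 Proof of Theorem 1

#### B.1.1 Proof of part (i)

The statement about mixing models follows from Appendix A.2. For validity, the radius is scale equivariant, so we may assume $q_\gamma=1$. By (G1), $\mathbb E\|G\|$ and $\sigma_G$ are then bounded in terms of $\gamma$ alone. Fix a limit point $(G,L,Q,1_\Gamma)$.

**Lemma 2.** *Let $\eta>0$. If $\varepsilon$ is small enough in terms of $\eta$ and $\gamma$, there are an event $\Gamma'\subset\Gamma$ and a random variable $\lambda\in[0,1]$ such that*
$$P(\Gamma\setminus\Gamma')\le\eta,\qquad Q\ge\lambda-\eta\ \text{ on }\Gamma',\qquad\mathbb E[(\lambda+\eta)^{-1};\Gamma']\le1 .$$

*Proof.* We first reduce to a bounded dimension. Fix $\delta\in(0,1)$. Choose $\ell_1,\ell_2,\dots$ in the unit ball of $E^*$, for as long as possible, so that each $\ell_i(G)$ has $L^2$-distance more than $\delta$ from the span of its predecessors. By (G2), the selection stops after $N\le N(\delta,\gamma)$ steps.

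Gram–Schmidt gives a linear map $\Pi:E\to\mathbb R^N$ with $\|\Pi\|\le C(\delta,\gamma)$ and $\Pi G\sim N(0,I)$. Write $G=A\Pi G+G'$, where $A$ is linear and $G'$ is independent of $\Pi G$. Then $\sigma_{G'}\le\delta$.

The function $h(y)=\mathbb E\|Ay+G'\|$ is even, convex and $\sigma_G$-Lipschitz. Since $t\mapsto\mathbb E\|x+tG'\|$ is even and convex, $h(\lambda y)\ge\lambda h(y)$ for $\lambda\in[0,1]$. By (G3), the set
$$B=\big\{x:\ \big|\|x\|-h(\Pi x)\big|>\sqrt\delta\big\}$$
satisfies $P(G\in B)\le\delta$.

Let $\Gamma'=\Gamma\cap\{Q\le x_0\}\cap\{L(B)\le\sqrt\delta\}$. By (A-1), (G1) and Markov's inequality, $P(\Gamma\setminus\Gamma')\le\eta$ when $x_0$ is large and $\delta$ is small, in terms of $\eta$ and $\gamma$.

On $\Gamma'$, the image $\Pi L$ is within Prokhorov distance $C(\delta,x_0,\gamma)\varepsilon$ of some $N(0,\Sigma)$. We choose $\Sigma$ measurably from a countable dense set. Let $\lambda^2$ be the smaller of $1$ and the least eigenvalue of $\Sigma$, with $\lambda=1$ if $N=0$.

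Let $\tilde P$ refer to an independent copy $\tilde G$ of $G$, with $\lambda$ and $Q$ held fixed. For small $\varepsilon$, (G4) gives on $\Gamma'$
$$\begin{aligned}1-\gamma&\le N(0,\Sigma)\{h\le Q+2\sqrt\delta\}+2\sqrt\delta\\
&\le\tilde P\{h(\lambda\Pi\tilde G)\le Q+2\sqrt\delta\}+2\sqrt\delta\\
&\le\tilde P\{\lambda\|\tilde G\|\le Q+3\sqrt\delta\}+3\sqrt\delta .\end{aligned}$$
By (G1), $Q+3\sqrt\delta\ge\lambda\,\Psi^{-1}(1-\gamma-3\sqrt\delta)/z_\gamma$. Hence $Q\ge\lambda-\eta$ for small $\delta$. We now fix $\delta$ and $x_0$.

Suppose the last inequality of the lemma fails for a sequence of spaces and limit points with $\varepsilon\to0$. We may assume that $N\ge1$ is constant. Let $\mu_\varepsilon$ be the law of $\Sigma$ restricted to $\Gamma'$. Since $\mathbb E\,\Pi L=N(0,I)$, every bounded Lipschitz $f\ge0$ satisfies
$$\int N(0,\Sigma)(f)\,d\mu_\varepsilon\le N(0,I)(f)+o(1).$$
So the $\mu_\varepsilon$ are tight, and any limit $\mu$ satisfies $\int N(0,\Sigma)\,d\mu\le N(0,I)$.

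Comparing tails in each rational direction gives $\Sigma\le I$ for $\mu$-almost every $\Sigma$. Comparing small balls at the origin and using Fatou's lemma gives $\int(\det\Sigma)^{-1/2}d\mu\le1$. As $(\det\Sigma)^{1/2}\le\lambda\le1$, we obtain $\int(\lambda+\eta)^{-1}d\mu\le(1+\eta)^{-1}<1$. The integrand is bounded and continuous, so this is a contradiction. ∎

Let $D=\Gamma'\cap\{\|G\|\ge\theta Q\}$. On $D$ we have $\lambda+\eta\le2\eta+\min(1,\|G\|/\theta)$. By (G1), $q_u\le z_u/z_\gamma$ for $u\le\gamma$. If $P(D)\ge\gamma-2\eta$, Lemma 2 therefore gives
$$1\ge\mathbb E\Big[\frac1{2\eta+\min(1,\|G\|/\theta)};D\Big]\ge\int_0^{\gamma-2\eta}\frac{du}{2\eta+\min\{1,z_u/(\theta z_\gamma)\}} .$$
As $\eta\to0$, the right side tends to $\mathbb E[\max(1,\theta z_\gamma/|g|);|g|>z_\gamma]$, which exceeds $1$ by (2). Hence $P(D)<\gamma-2\eta$ for some $\eta=\eta(\theta,\gamma)$.

By (A-1) and (G1), $P(\|G\|\ge Q/\varepsilon)\le\eta$ when $\varepsilon$ is small in terms of $\eta$ and $\gamma$. The limiting noncoverage probability along the subsequence is thus at most
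$$P(D)+P(\Gamma\setminus\Gamma')+P(\|G\|\ge Q/\varepsilon)\le\gamma .\qquad∎$$

#### B.1.2 Proof of part (ii)

It suffices to take $E=\mathbb R$ and $F=0$. Let $R_n$ have inflation at most $\theta$, with $\kappa=\theta z_\gamma<\kappa_\gamma$. By (2), there are $z'\in(0,z_\gamma)$ and a function $s(\cdot)$ taking finitely many values in $(0,1]$ such that
$$\kappa s(y)<|y|\ \text{ for }|y|>z',\qquad\mathbb E[1/s(g);\,|g|>z']\le1 .\tag{A-3}$$
Fix $\gamma'$ with $\gamma<\gamma'<P(|g|>z')$.

We construct $\xi_{a,k}=\sqrt k\,F_{a:a+k-1}$ in independent layers $n_{J-1}<k\le n_J$, $J=1,2,\dots$, with $n_0=0$. Each layer is a block factor in the index $a$. Suppose the first $J-1$ layers are given, and let $n$ be large.

Take $W\sim N(0,I_n)$, $Z=S_n(W)/\sqrt n$ and $B=\{|Z|>z'\}$. Let $\Pi$ project onto the Fourier frequencies $2\pi j/n$ with $|j|\le J$. On $B$, define
$$V=\Pi W+s(Z)(I-\Pi)W,\qquad\xi_{a,k}=k^{-1/2}\sum_{t=a}^{a+k-1}V_t\quad(n_{J-1}<k\le n),$$
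where $V$ is extended periodically.

We claim that on $B$, each $\xi_{a,k}$ is within $2J^{-1/4}$ in $L^2$ of a variable whose law $\nu_k$, restricted to $B$, satisfies $\nu_k\le N(0,1)$. Let $e\in\mathbb R^n$ be the normalized indicator of the cyclic block, and let $h=k/n$. The bound on the Dirichlet kernel gives $\rho:=|(I-\Pi)e|^2\le1/(2hJ)$. There are two cases.

- If $h\ge J^{-1/2}$, use the standard normal variable $\langle e,W\rangle$. The distance is at most $\sqrt\rho$.
- If $h<J^{-1/2}$, then given $Z$, the variable $\xi_{a,k}$ is $\sqrt hZ$ plus a centered normal variable of variance $1-h-\rho+s(Z)^2\rho$. Replace $\sqrt hZ$ by an independent $N(0,h)$ variable, at a cost of $\sqrt{2h}$. The result is conditionally centered normal with variance in $[s(Z)^2,1]$. Its conditional density is at most $\phi/s(Z)$, and (A-3) proves the claim.

Off $B$, let $\xi_{a,k}$ be constant in $a$, with law $\{N(0,1)-\nu_k\}/P(B^c)$. The layer is then stationary in $a$, and all its marginals are within $2J^{-1/4}$ of $N(0,1)$ in $W_2$.

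For a fixed value $s$, consider the model that uses the first $J-1$ layers for $k\le n_{J-1}$, and sample means of an independent i.i.d. $N(0,s^2)$ sequence for larger $k$. It is finitely dependent and has $q_\gamma=sz_\gamma$. Thus $P(R_n>\kappa s)\to0$ in this model.

The law of $\Pi W+s(I-\Pi)W$ is contiguous to $N(0,s^2I_n)$, because the likelihood ratio is a fixed function of $2J+1$ orthonormal coordinates. Hence $P\{B,\ R_n>\kappa s(Z)\}\to0$ in our construction. On $B$ we have $|\xi_{1,n}|=|Z|>\kappa s(Z)$. So we can choose $n=n_J$ with
$$P(|\xi_{1,n}|>R_n)>\gamma' .$$
Renew the layer with $T$ so large that this inequality persists. Later layers do not affect it.

Finally, put $X_a=(\xi_{a,k})_{k\ge1}$ and $F_{a:a+k-1}=\xi_{a,k}/\sqrt k$. The sequence $X$ is a factor of an i.i.d. sequence, so it is ergodic. Assumption 1 holds with $G\sim N(0,1)$. The noncoverage probability exceeds $\gamma'$ at every $n_J$, so $R_n$ is not valid. ∎

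### B.2 Proofs of Theorem 2 and Corollary 1

#### B.2.1 Proof of part (i)

Fix a limit point. By Lemma 1, $L(\mathsf k\circ\ell)\ge0$ almost surely for each $\ell\in E^*$. With $v=\operatorname{Var}\ell(G)$,
$$\mathbb EL(\mathsf k\circ\ell)=\int_0^1(1-r)e^{-rv/2}dr\le2/v .$$
We have $\mathsf k\ge-1/2$ everywhere and $\mathsf k\ge5/12$ on $[-1,1]$. If $\|\ell\|\le1/x$ and $Q\le x$, it follows that $L(\mathsf k\circ\ell)\ge5(1-\gamma)/12-\gamma/2\ge1/4$. Markov's inequality, optimized over $\ell$, gives
$$P(Q\le x)\le8x^2/\sigma_G^2 .$$

Let $t=\sqrt{2\log(2/\gamma)}$ and let $m$ be the median of $\|G\|$. By (G3), (A-1) and the last display, the events
$$\|G\|\ge m+t\sigma_G,\qquad Q\le m-t\sigma_G,\qquad Q\le\sigma_G\sqrt{\gamma/32}$$
have probabilities at most $\gamma/4$, $\gamma/2$ and $\gamma/4$. Outside them, $\|G\|<Q+2t\sigma_G<(1+2t\sqrt{32/\gamma})\,Q$. This is the stated multiple of $Q$. ∎

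#### B.2.2 From pointwise to locally uniform validity

**Lemma 3.** *Suppose that $\limsup_n\mathbb E\psi_n(X)\le\gamma$ for all $X\in\mathcal C_0$, and let $\varepsilon>0$. Then there are a centered block factor $X^\circ$ with $\sup_n\|S_n(X^\circ)\|_2<\infty$, a finite one-sided moving average filter $A$ whose weights sum to some $a>0$, and numbers $\varepsilon'>0$ and $n_0$, such that*
$$\mathbb E\psi_n(X^\circ+AV)\le\gamma+\varepsilon$$
*for all $n\ge n_0$ and all stationary $V$, independent of $X^\circ$, with $\Delta(V)\le\varepsilon'$.*

*Proof.* Suppose not. Let $N_t=\zeta_t-\zeta_{t-1}$, where the $\zeta_t$ are i.i.d. $N(0,1)$ and independent of everything else. The vector $(N_1,\dots,N_n)$ is nondegenerate Gaussian, so $\bar\psi_n(x)=\mathbb E\psi_n(x+N)$ is Lipschitz on $\mathbb R^n$.

We construct block factors $X^{(k)}\in\mathcal C_0$, starting from an i.i.d. $N(0,1)$ sequence. Let $X=X^{(k)}$ have long run variance $\sigma_k^2$, and let $\tau_k>0$ be given. For $V$ independent of $X$, splice $(X,\sigma_kV)$ with
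$$c_j=\Big(\cos\frac{j\pi}{2J},\ \sin\frac{j\pi}{2J}\Big),\qquad l_j=4^jl .$$
The result is $X'=A_0X+AV$, where the weights of $A_0$ sum to $0$ and those of $A$ sum to $\sigma_k$.

By the CLT for finitely dependent sequences, $S_h(X)/\sqrt h\to N(0,\sigma_k^2)$ in $W_2$. For $h<l_1$, (A-2) compares $S_h(X')$ with $S_h(X)$ itself. For $h\ge l_1$, it compares $S_h(X')/\sqrt h$ with a unit linear combination of two independent variables, each close to $N(0,\sigma_k^2)$. So if $J$ and $l$ are large and $\varepsilon'$ is small, every $V$ with $\Delta(V)\le\varepsilon'$ gives
$$\|X'_1-X_1\|_2\le\tau_k,\qquad\sup_hW_2\Big(\frac{S_h(X')}{\sqrt h},\frac{S_h(X)}{\sqrt h}\Big)\le\tau_k .\tag{A-4}$$

The conclusion of the lemma fails for $X^\circ=A_0X+N$ and this $A$ and $\varepsilon'$. Hence there are $n_{k+1}>n_k$ and such a $V$ with $\mathbb E\bar\psi_{n_{k+1}}(A_0X+AV)>\gamma+\varepsilon$. Renew $V$, using fresh randomness, with $T$ so large that the inequality persists. Put $X^{(k+1)}=A_0X+A\tilde V$. This is a block factor, and it satisfies (A-4).

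Choose the $\tau_k$ successively so that $\sum_k\tau_k\le1/2$ and so that all later steps together change $\mathbb E\bar\psi_{n_k}$ by at most $\varepsilon/2$. This is possible because $\bar\psi_{n_k}$ is Lipschitz.

Then $X^{(k)}$ converges in $L^2$ to a one-sided factor $X^{(\infty)}$ of an i.i.d. sequence. By (A-4), $\sigma_k\to\sigma_\infty\ge1/2$, and $S_h(X^{(\infty)})/\sqrt h\to N(0,\sigma_\infty^2)$ in $W_2$. So $X^{(\infty)}+N\in\mathcal C_0$. But $\mathbb E\psi_{n_k}(X^{(\infty)}+N)\ge\gamma+\varepsilon/2$ for all $k\ge1$, a contradiction. ∎

Below, $W$ is an i.i.d. $N(0,1)$ sequence independent of $X^\circ$, and $X^s=X^\circ+A(sW)$. This is a block factor in $\mathcal C_0$ with $\sigma=as$. For large $n$, the first $n$ terms of $AV$ involve only $V_t$ with $-n<t\le n$.

#### B.2.3 Proof of part (ii)

The next lemma hides a local alternative inside a sequence with exactly normal sums.

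**Lemma 4.** *Let $\beta>2$ and $K\ge2$. There is a random pair $(s,\delta)$, independent of $W$, with $s>0$ and $P(K\le\delta\le2K)\ge c$, for which the following holds. For every $n$ there is a stationary $V$ with $\Delta(V)=0$ and*
$$\mathrm{law}\{(V_t)_{-n<t\le n}\}\ \ge\ cK^{-\beta}\,\mathrm{law}\big\{\big(s(W_t+\delta/\sqrt n)\big)_{-n<t\le n}\big\}.$$
*The constant $c>0$ depends only on $\beta$.*

*Proof.* Fix $b\in(1,\beta/2)$. By Theorem 3, there is a removable $\mu$ under which $y=\log(s^2/s_0^2)$ has distribution function $c_1e^{by}$, $y\le0$.

We shall construct a stationary sequence in which every normalized sum is a mixture of centered normal laws whose log-variance has distribution function $e^{by}$, $y\le0$. Multiplying it by $s_0$, giving it weight $c_1$, and mixing it with a sequence corresponding to $N(0,1)-N_\mu$ then gives $\Delta(V)=0$.

*The component with a drift.* Let $\alpha$ and $\log\Lambda$ have fixed smooth densities, supported in $[-3,-2]$ and $[0,\log2]$ respectively. Let $\zeta(r)$ be constant on the cells of a uniformly shifted grid of mesh $4n\Lambda$, with i.i.d. $N(0,1)$ values. With all ingredients independent, put
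$$U_t=\frac{e^{\alpha/2}}K\Big\{W_t+\frac K{\sqrt{n\Lambda}}\int_{t-1}^t\zeta(r)\,dr\Big\}.$$
Given $\alpha$ and $\Lambda$, the interval $[-n,n]$ lies in one cell with probability at least $1/2$. On that event $U$ has the required form, with $\delta=Kg/\sqrt\Lambda$. We have $\delta\in[K,2K]$ whenever $g\in[\sqrt2,2]$.

Put $x=\log(k/4n)$. Given $\alpha$, $\Lambda$ and the shift, $S_k(U)/\sqrt k$ is centered normal with variance
$$e^\alpha\{K^{-2}+4w(e^x/\Lambda)\}.$$
Here $r\,w(r)$ is the sum of the squared lengths of the pieces into which the shifted unit grid cuts $[0,r]$. Thus $0\le w(r)\le\min(r,1)$ and $|w(r)-1|\le1/(2r)$.

Let $H(y,x)$ be the distribution function of this log-variance, for real $x$. It vanishes for $y\le-3-2\log K$ and equals $1$ for $y\ge0$. Derivatives in $y$ fall on the density of $\alpha$, and derivatives in $x$ fall on the density of $\log\Lambda$. So all derivatives up to order two are bounded by absolute constants. Before differentiating in $x$ we may subtract the limit at $x=-\infty$ or at $x=+\infty$. The bounds on $w$ then give
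$$|H_x|+|H_{xx}|\le C\omega(x),\qquad\omega(x)=\min(K^2e^x,1,e^{-x}),\qquad\int\omega\le C\log K .$$

*The compensating components.* Let $\lambda=c_2K^{-2b}/\log K$, with $c_2$ small. For $u\in(0,1-\lambda)$, define $y=y_u(x)<0$ by
$$e^{by}-\lambda H(y,x)=u .$$
Wherever $H\ne0$ we have $e^{by}\ge cK^{-2b}$. So the $y$-derivative of the left side is at least $be^{by}/2$, and $y_u$ is well defined and smooth. Implicit differentiation gives
$$|y_u'|+|y_u''|\le Cc_2\,\omega/\log K,\qquad\text{and hence}\qquad\int(|y_u'|+|y_u''|)\,dx\le Cc_2 .$$

Set $v(k)=k\exp\{y_u(\log(k/4n))\}$ for real $k>0$, and $v(0)=0$. Then $v''=k^{-1}e^{y_u}(y_u'+y_u'^2+y_u'')$. For small $c_2$ it follows that
$$\int_0^\infty|v''|\le Cc_2\sup e^{y_u}\le\inf e^{y_u}\le v(1).$$
Define $r_0=v(1)$ and $r_k=\frac12\{v(k+1)-2v(k)+v(k-1)\}$ for $k\ge1$. Then $2\sum_{k\ge1}|r_k|\le\int|v''|\le r_0$. Hence $(r_k)$ is the autocovariance of a centered stationary Gaussian sequence $U^u$, and $\operatorname{Var}S_k(U^u)=v(k)$.

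Mix the $U^u$ over Lebesgue measure on $(0,1-\lambda)$ and add $U$ with weight $\lambda$. For every $k$, the log-variance has distribution function $(e^{by}-\lambda H)+\lambda H=e^{by}$, as required. In $V$, the part with a constant drift on the window has weight at least $c_1\lambda/2\ge cK^{-\beta}$, and $s=s_0e^{\alpha/2}/K$. ∎

Apply Lemma 3 with $\varepsilon=\gamma$ to the sequences of Lemma 4. For all large $n$,
$$2\gamma\ge cK^{-\beta}\,\mathbb E\,\psi_n\big(X^s+\delta as/\sqrt n\big),$$
where the expectation includes $(s,\delta)$. The law of $(s,\delta)$ does not depend on $n$. By Fatou's lemma, some fixed pair with $\delta\in[K,2K]$ has lower limiting power at most $C_\beta\gamma K^\beta$. This proves (ii).

We can now determine the order of the price. Part (i) and Appendix A.2 give the upper bound. For the lower bound, let $R_n$ be valid with inflation at most $\theta$. Apply (ii) to $\psi_n=1(|S_n|/\sqrt n>R_n)$ with $K=\max(2,\theta z_\gamma)$.

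The alternative above arises by shifting $2n$ coordinates of $W$ by $\delta/\sqrt n$, so it is contiguous to $X^s$. Under it we therefore still have $P(R_n>\theta z_\gamma as)\to0$, and the lower limiting power is at least $1/2$. Thus $K\ge(2C_\beta\gamma)^{-1/\beta}$ for every $\beta>2$. Since $z_\gamma=\gamma^{-o(1)}$, the lower bound follows. ∎

#### B.2.4 Proof of part (iii)

Write $z=z_\gamma$. By Theorem 3, there is a removable $\mu$ with $\mu(0,d]>0$ for all $d>0$. Choose $d$ and $0<\lambda\le\min\{1/2,\mu(0,d]\}$. The measure $(1-\lambda)\delta_1+\lambda\mu$ is also removable.

Let $(Y,\mathsf S)$ be the labelled sequence associated with this measure, and let $(Y',\mathsf S')$ be the one associated with $\mu$. Since $P(\mathsf S=\infty)\le\lambda$, we can couple the labels so that $\mathsf S'\le d$ on $\{\mathsf S=\infty\}$, and so that they are independent given $\{\mathsf S<\infty\}$. Given the labels, take $Y$ and $Y'$ independent.

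The variable $Z=S_n(Y')/\sqrt n$ is standard normal, and the law of $(\mathsf S,Z)$ does not depend on $n$. Considering $|Z|>z$ and $z/2<|Z|\le z$ separately gives
$$P(|Z|>z\mathsf S)\ge\gamma-\lambda\{1-\Psi(z/d)\}+\lambda\,\mu(0,\tfrac12]\,\{\Psi(z)-\Psi(z/2)-\lambda\}.$$
The right side exceeds $\gamma$ if $d$, and then $\lambda$, is small. Hence there are $\theta>1$ and $\varepsilon>0$ with
$$P(|Z|>\theta z\mathsf S)>\gamma+\varepsilon .\tag{A-5}$$

Suppose $R_n$ is valid on $\mathcal C_0$ and satisfies the bound in (iii) for this $\theta$. Apply Lemma 3 to $\psi_n=1(|S_n|/\sqrt n>R_n)$ with this $\varepsilon$.

Let $W'$ be an independent i.i.d. $N(0,1)$ sequence, and let $n$ be a large power of $4$. Splice $(Y,W',Y')$ with $l_j=4^{j-2J}n$, $1\le j\le2J$. Let the $c_j$ move in equal steps along the quarter circles from $e_1$ to $e_2$ and from $e_2$ to $e_3$. Call the result $V^n$. Each $c_j$ combines two independent sequences, so (A-2) gives
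$$\Delta(V^n)\le C/J,\qquad\|S_n(V^n)/\sqrt n-Z\|_2\le C/J .$$

We have $V^n_t=Y_t+D_t$, where $D_t$ is a function of $W'$, $Y'$ and $\{Y_r:r<t\}$. For finite $s$, $\mathbb E(D_t^2\mid\mathsf S=s)\le C_J/n$. By the chain rule and convexity of relative entropy, the conditional law of $(V^n_t)_{-n<t\le n}$ has relative entropy at most $C_J/s^2$ with respect to $N(0,s^2I_{2n})$.

Bounded relative entropy implies contiguity, by the inequality $P'(B)\log\{1/P(B)\}\le\mathrm{KL}(P'\|P)+\log2$. The assumed bound for $X^s$ thus gives, for the data $X^\circ+AV^n$,
$$P(R_n>\theta z\,as\mid\mathsf S=s)\to0 .$$
Also $S_n(X^\circ+AV^n)=aS_n(V^n)+O_p(1)$. For $J$ large, (A-5) now yields $\liminf_n\mathbb E\psi_n(X^\circ+AV^n)>\gamma+\varepsilon$, while $\Delta(V^n)\le\varepsilon'$. This contradicts Lemma 3. ∎

#### B.2.5 Proof of Corollary 1

If $\hat\sigma_n$ were consistent on $\mathcal C_0$, the radius $z_\gamma\hat\sigma_n$ would contradict Theorem 2(iii). This proves (i).

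For (ii), let $\alpha$ be the splitting ratio. For a block factor in $\mathcal C_0$ shifted by $\delta\sigma/\sqrt n$, the invariance principle shows that the SS-SN statistic converges to
$$\operatorname{sign}(g_1+\delta\sqrt\alpha)\,(g_2+\delta\sqrt{1-\alpha})\big/\sqrt\Xi ,$$
as in Theorem 1 of Zhang and Shao (2026). Here $g_1,g_2$ are standard normal, $\Xi$ is the integral of a squared Brownian bridge, and the three are independent.

By the Karhunen–Loève expansion, $\Xi$ dominates $(5\pi)^{-2}\chi^2_5$. So the null limit has a finite fourth moment, and the critical value is $O(\gamma^{-1/4})$. The limiting power is therefore at least $1/2$ for all $\delta\ge K:=C_\alpha\gamma^{-1/4}$. If the test kept its level on $\mathcal C_0$, Theorem 2(ii) with $\beta=3$ would give $1/2\le C\gamma^{1/4}$. This is false for small $\gamma$. ∎

### B.3 Proof of Theorem 3

The cone $\mathcal K$ is closed under addition (mix the sequences), under convolution (add independent sequences), and under multiplication of the variable by an independent random factor. It contains $N_\mu$ for every finite positive $\mu$.

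It follows that a positive measure dominated by a removable one is removable. The multiplicative convolution $\mu\star\mu'$ of two removable measures is also removable. Indeed, $N(0,1)-N_{\mu\star\mu'}$ is the sum of $N(0,1)-N_\mu$ and the $\mu$-mixture of dilations of $N(0,1)-N_{\mu'}$.

#### B.3.1 Necessity

Taking expectations in Lemma 1 shows that $\int\mathsf k(uy)\,\nu(dy)\ge0$ for every attainable $\nu$ and every real $u$. So a removable $\mu$ satisfies
$$\int\!\!\int_0^1(1-r)e^{-ru^2s^2/2}\,dr\,\mu(ds)\le2/u^2 .$$
Multiply by $u^2/2$, let $u\to\infty$ and use Fatou's lemma. This gives $\int s^{-2}d\mu\le1$, which excludes $\beta\le2$.

#### B.3.2 A first removable measure

**Lemma 5.** *Some removable measure has a density that is bounded away from zero on an interval.*

*Proof.* We alter a wavelet expansion of Brownian motion in such a way that each increment is affected by at most one altered term.

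Let $M=256$ and $h_0=(2M)^{-1/2}$. Let $a$ be the continuous function that vanishes outside $[0,\frac14]$, equals $h_0$ on $[\frac1M,\frac14-\frac1M]$, and is linear on the two remaining intervals, which we call ramps. Put $b(t)=a(t-\frac34)$.

Take a random nested grid of cells of lengths $M^{j+U}$, $j\in\mathbb Z$, in which every cell has $M$ children. Here $U$ is uniform on $[0,1]$, and given $U$ the law of the grid is translation invariant. For a cell $I=[x,x+l)$, put $a_I(t)=\sqrt l\,a((t-x)/l)$, and define $b_I$ likewise.

The derivatives of the functions $(a_I+b_I)/\sqrt2$ and $(a_I-b_I)/\sqrt2$ are orthonormal. Indeed, they have mean zero on $I$ and are constant on its children. Expand an independent two-sided Brownian motion in these functions, leaving the orthogonal remainder unchanged. Replace the coefficient pairs by independent pairs with density
$$\phi(x)\phi(y)+\tfrac12\{\tilde\phi(x)\phi(y)-\phi(x)\tilde\phi(y)\}.$$
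Here $\tilde\phi$ is the density of $\sqrt{1-w}\,g$, where $w$ is independent of $g$ with density $c_0w^{-3/4}$ on $(0,\frac12)$. The displayed function is nonnegative because $\tilde\phi\le\sqrt2\,\phi$. Increments of the modified series converge in $L^2$ by Bessel's inequality, and they are stationary.

The characteristic function of a pair is
$$e^{-(p^2+q^2)/2}\big\{1+\tfrac12\mathbb E(e^{wp^2/2}-e^{wq^2/2})\big\},$$
which has its Gaussian value when $|p|=|q|$. So a cell $I$ changes the law of an increment only if both $a_I$ and $b_I$ have nonzero increments. The two endpoints must then lie in the first and last quarters of $I$. This happens for at most one cell.

For any fixed pair of distinct endpoints, their relative positions $(r,t)\in[0,\frac14]\times[\frac34,1]$ in such a cell have the subprobability law $dr\,dt/\{(t-r)\log M\}$. Put
$$v=\frac{\{a(r)-b(t)\}^2}{2(t-r)},\qquad v'=\frac{\{a(r)+b(t)\}^2}{2(t-r)} .$$
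Given $(r,t)$, the normalized increment has law $N(0,1)+\frac12\mathbb E\{N(0,1-wv)-N(0,1-wv')\}$. Averaging shows that, at every lag, its law is
$$(1+p_0)N(0,1)-\int_0^1N(0,1-y)\,m(y)\,dy .$$
Here $p_0>0$ comes from the set where $v=0$, and
$$m(y)=\frac{c_0\,y^{-3/4}}{2\log M}\iint\big\{v'^{-1/4}1(v'>2y)-v^{-1/4}1(v>2y)\big\}\frac{dr\,dt}{t-r}.$$

It remains to check the sign of $m$. We have $\frac12\le t-r\le1$ and $v\le h_0^2$. So $m(y)\ge0$ for $y\ge h_0^2$.

Let $y<h_0^2$. On the square where $a(r)=b(t)=h_0$ we have $2h_0^2\le v'\le4h_0^2$. The first term therefore integrates to at least
$$(2h_0)^{-1/2}(\tfrac14-\tfrac2M)^2>0.04\,h_0^{-1/2}.$$
If $v>0$, then $r$ or $t$ lies in one of the four ramps. Since $\int_0^1|u-u_0|^{-1/2}du\le2\sqrt2$ for every $u_0$, the second term integrates to at most
$$2\cdot2^{1/4}h_0^{-1/2}\cdot4\cdot\tfrac14\cdot2\sqrt2/M<0.03\,h_0^{-1/2}.$$
Thus $m\ge0$ everywhere, and $m$ is bounded away from zero on $(0,h_0^2)$. Divide by $1+p_0$ and substitute $s=\sqrt{1-y}$. ∎

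#### B.3.3 An attainable law with little mass near zero

For $\beta\in(2,3)$ and an even function $f$, define
$$\mathcal I(f)=\int_0^\infty\{f(y)-f(0)\}\,y^{-\beta}dy .$$

**Lemma 6.** *For every $\beta\in(2,3)$, some attainable law has an even, compactly supported $C^2$ density $f$ with $\mathcal I(f)>0$.*

*Proof.* We use random series of Weierstrass and Takagi type. Let $\Lambda$ be Lipschitz with period $1$, let $M>1$, and let $U$ and the $\varphi_j$ be i.i.d. uniform on $[0,1]$. The process
$$Y(t)=\sum_{j\in\mathbb Z}M^{(j+U)/2}\{\Lambda(tM^{-j-U}+\varphi_j)-\Lambda(\varphi_j)\}$$
has stationary increments. For every $t>0$, $Y(t)/\sqrt t$ has the law of
$$\sum_jx_j^{-1/2}D_j(x_j),\qquad x_j=M^{j+U},\qquad D_j(x)=\Lambda(x+\varphi_j)-\Lambda(\varphi_j).\tag{A-6}$$
The $j$th term is $O(\min(x_j^{1/2},x_j^{-1/2}))$. So the law is attainable and compactly supported. It is symmetric for both choices of $\Lambda$ below.

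*A smooth attainable law.* Take $\Lambda(x)=\cos2\pi x$ and $M=2$. One $x_j$ lies in $[\frac14,\frac12)$. Given $U$, its term is a sinusoid with uniform phase and amplitude at least $2$. By the decay of the Bessel function $J_0$, the characteristic function of (A-6) is $O(|u|^{-1/2})$. The sevenfold convolution is therefore attainable and has an even, compactly supported $C^2$ density $\rho$. So does each dilation $\rho_\tau=\rho(\cdot/\tau)/\tau$.

*A very lacunary series.* Now take $\Lambda(x)=\operatorname{dist}(x,\mathbb Z)$ and let $M\to\infty$. Two facts follow by direct calculation.

- For $x\le\frac12$, the ratio $D_j(x)/x$ is a random sign with probability $1-2x$, and is otherwise uniform on $[-1,1]$.
- If $x$ is uniform on $[i/2,(i+1)/2]$ with $i\in\mathbb Z$, then $D_j(x)$ has density $f_D(u)=4(\frac12-|u|)_+$.

Two consecutive $x_j$ equal $zM^{-1/2}$ and $zM^{1/2}$, where $z$ has density $1/(z\log M)$ on $(M^{-1/2},M^{1/2})$. Hence $M^{1/4}$ times the sum (A-6) equals
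$$z^{1/2}\varsigma+z^{-1/2}D+O(M^{-1/4}),$$
where $\varsigma=D_j(x)/x\in[-1,1]$ at $x=zM^{-1/2}$, and $D=D_{j+1}(zM^{1/2})\in[-\frac12,\frac12]$. Let $m_M$ be $\log M$ times the law of this variable.

Fix $K$, and let $R$ be large. We bound the contribution of $z\notin[1/R,R]$ to $m_M[-K,K]$.

- If $z>R$, we need $|\varsigma|\le(K+2)z^{-1/2}$. By the first fact, the range $x\le\frac12$ contributes $O(R^{-1/2})$. By the second, the range $\frac12\le x\le1$ contributes $O(M^{-1/4})$.
- If $z<1/R$, we need $|D|\le(K+2)z^{1/2}$. Split the range of $zM^{1/2}$ into intervals of length $\frac12$. By the second fact, the contribution is $O(\sum_{i\le2\sqrt M/R}i^{-1/2}M^{-1/4})=O(R^{-1/2})$.

For $z\in[1/R,R]$, the variable $\varsigma$ tends to a random sign. The fractional part of $zM^{1/2}$ becomes uniform and independent of $z$. Consequently $m_M$ converges vaguely to the measure with density
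$$m(y)=\frac12\sum_\pm\int_0^\infty z^{1/2}f_D(z^{1/2}y\pm z)\frac{dz}z=\int_{\mathbb R}f_D(wy-w^2)\,dw=\Theta(y^2/4),$$
where, for $q\ge0$,
$$\Theta(q)=\int f_D(u)(q-u)_+^{-1/2}du=\tfrac{16}3\big\{(q+\tfrac12)^{3/2}-2q^{3/2}+(q-\tfrac12)_+^{3/2}\big\}.$$
Thus $m$ is even, bounded and continuous, and it is $C^2$ near zero.

*The sign of $\mathcal I(m)$.* Put $b=(\beta-1)/2\in(\frac12,1)$. Substituting $q=y^2/4$ and integrating by parts,
$$2^\beta b\,\mathcal I(m)=\int_0^\infty\Theta'(q)q^{-b}dq=\int f_D'(u)\int_0^\infty q^{-b}(q-u)_+^{-1/2}\,dq\,du .$$
With $B$ the beta function, the inner integral is $|u|^{1/2-b}B(1-b,b-\frac12)$ for $u<0$ and $u^{1/2-b}B(\frac12,b-\frac12)$ for $u>0$. Therefore
$$2^\beta b\,\mathcal I(m)=4\big\{B(1-b,b-\tfrac12)-B(\tfrac12,b-\tfrac12)\big\}\int_0^{1/2}u^{1/2-b}du>0,$$
because $1-b<\frac12$.

*Smoothing.* For small $\tau$ we have $|m*\rho_\tau(y)-m*\rho_\tau(0)|\le C\min(y^2,1)$, uniformly in $\tau$. By dominated convergence we can fix $\tau$ with $\mathcal I(m*\rho_\tau)>0$.

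As $M\to\infty$, the even functions $m_M*\rho_\tau$ converge to $m*\rho_\tau$ locally uniformly, together with two derivatives. Dominated convergence on $[0,1]$ and Fatou's lemma on $[1,\infty)$ give $\mathcal I(m_M*\rho_\tau)>0$ for large $M$. Take $f=m_M*\rho_\tau/\log M$. ∎

#### B.3.4 Sufficiency

By domination, it is enough to treat $\beta\in(2,3)$. Take $f$ from Lemma 6. The measure
$$\int_0^1\{N(0,1)-s\,N(0,s^2)\}\,s^{\beta-2}ds$$
is finite and positive, since $\phi(r)\ge\phi(r/s)$ for $s\le1$. Multiply a sequence attaining $f$ by an independent factor with this law, normalized. This shows that $N_\chi\in\mathcal K$, where $\chi$ is the signed density
$$\chi(t)=2\int_0^1\{f(t)-f(t/s)\}s^{\beta-2}ds=2t^{\beta-1}\int_t^\infty\{f(t)-f(y)\}y^{-\beta}dy .$$

The function $\chi$ is bounded and has bounded support. Since $f(t)-f(0)=O(t^2)$, we have $\chi(t)\sim-2\mathcal I(f)\,t^{\beta-1}$ as $t\to0$. So for some $0<t_0<t_1$,
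$$\chi(t)\le\chi_1(t):=C\,1(t_0\le t\le t_1)-c\,t^{\beta-1}1(t<t_0).$$
Adding the positive mixture $N_{\chi_1-\chi}$ shows that $N_{\chi_1}\in\mathcal K$.

Multiplicative convolution powers of the measure in Lemma 5 are removable. Their densities are bounded away from zero on intervals of arbitrarily large logarithmic length. Hence, for some $r>0$, a small multiple $\mu_1$ of Lebesgue measure on $[rt_0,rt_1]$ is removable.

Dilate $N_{\chi_1}$ by $r$, and multiply it by the constant that makes the positive part of its mixing measure equal to $\mu_1$. The result is $N_{\mu_1}-N_\mu\in\mathcal K$, where $\mu(ds)=c's^{\beta-1}1(s<rt_0)\,ds$ with $c'>0$. Adding $N(0,1)-N_{\mu_1}\in\mathcal K$ shows that $\mu$ is removable. ∎
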